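# A Symmetric Fenchel Duality in Vector Optimization and Its Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fenchel-type vector dual of Boţ, Dumitru and Wanka is nonconvex and contains a variable $t$ with no scalar counterpart. We ask what its own dual is, and to which problem it is dual once $t$ is deleted. Both questions are answered by an involutive duality for proper, convex, lower semicontinuous functions in finite dimensions, in which each objective may rescale its argument. Strong and converse duality hold at properly efficient solutions under relative interior conditions.

Without $t$, the Pareto front shared by the two problems need not be convex. For any number $m\ge2$ of objectives we show that every graph over $\mathbb R^{m-1}$, with partial derivatives between two negative constants and gradient in the Zygmund class, is such a front. Conversely, every such front is covered by countably many of these graphs and a set of $(m-1)$-dimensional measure zero. For $m\ge3$ some piecewise linear fronts arbitrarily close to a hyperplane cannot occur.

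**Key Words.** conjugate functions, Fenchel duality, vector optimization, biduality, Pareto front, Zygmund class

**AMS subject classification.** 49N15, 90C29, 90C32, 26B35

## 1 Introduction

Scalar Fenchel duality is symmetric: the dual has the same form as the primal, and dualizing twice gives back the primal. This symmetry is usually lost when the objective is a vector function.

For the problem
$$(P^A)\qquad v\text{-}\min_{x\in\mathbb R^n}\ \big(f_i(x)+g_i(Ax)\big)_{i=1}^m,$$
with convex $f_i,g_i$ and linear $A:\mathbb R^n\to\mathbb R^k$, Boţ, Dumitru and Wanka [3] introduced the dual
$$(D^A)\qquad v\text{-}\max\ \big(-f_i^*(p_i)-g_i^*(q_i)+t_i\big)_{i=1}^m$$
subject to
$$\lambda\in\operatorname{int}(\mathbb R^m_+),\qquad \sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0,\qquad \sum_{i=1}^m\lambda_it_i=0 .$$
In contrast to the earlier dual of Breckner and Kolumbán (see [3], [4]), each function is conjugated separately and the weights occur only in the constraints. These constraints are bilinear, so the construction cannot be applied to $(D^A)$ itself. We ask whether $(D^A)$ nevertheless has a Fenchel dual, and what the problem obtained by setting $t=0$ is dual to.

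Other kinds of symmetry are known. Geometric duality [10] is symmetric, but its dual values lie in a differently ordered space. The symmetric pairs of Mond–Weir type (see for instance [15]) use the gradients of a common kernel instead of conjugates. Closest to our approach is fractional programming, in particular the symmetric duality of Crouzeix, Ferland and Schaible [6] for the maximum of several linear ratios and the multiobjective duals in [2]. Our strong duality proof uses two standard devices of that theory, homogenization and Dinkelbach's parametrization [7].

We place $(P^A)$ and $(D^A)$ in one class of problems on which conjugation acts as an involution. The variable $t$ turns out to be the multiplier of a constraint that stops the objectives from rescaling $x$ independently. When it is deleted, ordinary conjugates of convex functions certify Pareto fronts that are neither convex nor concave. Our main result determines these fronts, for any number of objectives and up to sets of small measure. The answer involves the smoothness class of Zygmund [16], not the second order differentiability known from Alexandrov's theorem. Fronts of two linear ratios on a polyhedron were analysed in [5], but we know of no published description for general convex data.

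Section 2 collects the tools and states the problems. Section 3 contains the duality theorems, and Section 4 applies them to $(D^A)$. The fronts are described in Section 5. The examples of Section 6 show that the smoothness class is sharp and that a further obstruction appears for $m\ge3$.

## 2 Preliminary notions and results

### 2.1 Elements of convex and real analysis

We use the notation of [14] for conjugates, domains and relative interiors, and write $\delta_K$ for the indicator function of $K$. For vectors, $d\geqq e$ and $s>0$ are meant componentwise. Norms are Euclidean, $B(z,r)$ is an open ball, and $\mathcal H^N$ is the $N$-dimensional Hausdorff measure. The letters $c,C$ denote positive constants which may change from line to line.

**Theorem 1** ([14, Theorem 20.1]) *Let $h_1,h_2$ be proper polyhedral functions and $h_3$ a proper convex function, with $\operatorname{dom}h_1\cap\operatorname{dom}h_2\cap\operatorname{ri}(\operatorname{dom}h_3)\ne\emptyset$. Then*
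$$(h_1+h_2+h_3)^*(\xi)=\min\{h_1^*(\xi_1)+h_2^*(\xi_2)+h_3^*(\xi_3):\xi_1+\xi_2+\xi_3=\xi\}.$$

**Theorem 2** ([8, 3.1.6, 3.2.2, 3.2.3]) *Let $T:\mathbb R^N\to\mathbb R^N$ be Lipschitz. Then $\mathbb R^N$ is the union of a set whose image is Lebesgue null and of countably many sets on each of which $T$ is injective with Lipschitz inverse.*

### 2.2 Problem formulation

Let $\varphi_i:\mathbb R^{n_i}\to\overline{\mathbb R}$, $i=1,\dots,m$, be proper, convex and lower semicontinuous, and let $S$ be a linear subspace of $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$. For $x=(x_1,\dots,x_m)$ and $s\in\mathbb R^m$ put $s\circ x=(s_1x_1,\dots,s_mx_m)$. We consider
$$(P)\qquad v\text{-}\min\ \big(\varphi_i(x_i)\big)_{i=1}^m\quad\text{subject to}\quad s>0,\ \ s\circ x\in S,$$
$$(D)\qquad v\text{-}\max\ \big(-\varphi_i^*(y_i)\big)_{i=1}^m\quad\text{subject to}\quad \lambda>0,\ \ \lambda\circ y\in S^\perp .$$
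In all our problems a point counts as feasible only if its objective vector is finite. This vector is then called a *value* of the problem.

Up to the sign of the objective, $(D)$ is the problem $(P)$ for the data $(\varphi^*,S^\perp)$. Since $\varphi_i^{**}=\varphi_i$ and $S^{\perp\perp}=S$, the dual of $(D)$ is $(P)$.

**Definition 1** *A value $\bar d$ of $(P)$ is properly minimal if there is $M>0$ such that every value $d$ of $(P)$ satisfies*
$$\max_i(\bar d_i-d_i)\le M\max_i(d_i-\bar d_i).$$
*Properly maximal values of $(D)$ are defined by reversing signs.*

This is Geoffrion's proper efficiency [9]. A properly minimal value is minimal, and a value minimizing a weighted sum with positive weights is properly minimal.

We call $\xi$ a *regular point* of $\varphi_i$ if $\varphi_i=\alpha_i+\beta_i$ with $\alpha_i$ proper polyhedral, $\beta_i$ proper convex and $\xi\in\operatorname{dom}\alpha_i\cap\operatorname{ri}(\operatorname{dom}\beta_i)$. The constraint qualifications are:

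$(CQ)$ $\quad(P)$ has a feasible point $(x',s')$ such that each $x_i'$ is a regular point of $\varphi_i$;

$(CQ^*)$ $\quad(D)$ has a feasible point $(y',\lambda')$ such that each $y_i'$ is a regular point of $\varphi_i^*$.

## 3 Duality for the rescaled problem

**Theorem 3** *(weak duality) Let $(x,s)$ be feasible to $(P)$ with value $d$, and $(y,\lambda)$ feasible to $(D)$ with value $e$. Then*
$$\sum_{i=1}^m s_i\lambda_i(d_i-e_i)\ge0. \tag{1}$$
*In particular, $e\geqq d$ implies $e=d$.*

**Proof.** By the Fenchel–Young inequality, the sum is at least $\sum_i(s_ix_i)^T(\lambda_iy_i)=0$. ■

Thus a common value of the two problems is minimal for $(P)$ and maximal for $(D)$. The weights in (1) depend on both points, which is what allows nonconvex fronts.

**Theorem 4** *(strong duality) If $(CQ)$ holds, every properly minimal value of $(P)$ is a maximal value of $(D)$.*

**Proof.** Let $\bar d$ be properly minimal and attained at $(\bar x,\bar s)$. Define the convex functions
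$$\psi_i(z,s)=s_i\big(\varphi_i(z_i/s_i)-\bar d_i\big)\ \text{ if }s_i>0,\qquad \psi_i(z,s)=+\infty\ \text{ otherwise}.$$
Choose $\kappa>1$ with $\bar s\in(1/\kappa,\kappa)^m$. The set
$$W=\{w\in\mathbb R^m: w\geqq\psi(z,s)\text{ for some }z\in S,\ s\in[1/\kappa,\kappa]^m\}$$
is convex and contains $0$.

If $w=\psi(z,s)$ is finite for such $z$ and $s$, then $w=s\circ(d-\bar d)$ for a value $d$ of $(P)$. Definition 1 gives $\max_jw_j\ge0$ and $-w_i\le\kappa^2M\max_jw_j$ for all $i$. Hence the increasing sublinear function
$$\theta(w)=\sum_iw_i+m\kappa^2M\max_jw_j$$
is nonnegative on $W$. The open convex cone $\{\theta<0\}$ contains $-\mathbb R^m_+\setminus\{0\}$. Separating it from $W$, we get $\bar\lambda>0$ with $\bar\lambda^Tw\ge0$ on $W$.

So $(\bar s\circ\bar x,\bar s)$ is a local minimizer of the convex function $\Psi=\sum_i\bar\lambda_i\psi_i$ on $L=S\times\mathbb R^m$. It is therefore a global one, and
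$$\min_L\Psi=0. \tag{2}$$

Take the decompositions $\varphi_i=\alpha_i+\beta_i$ given by $(CQ)$. Homogenizing the affine functions and inequalities that define $\alpha_i$, we obtain a proper polyhedral function $\Psi_1$ which equals $\sum_i\bar\lambda_is_i(\alpha_i(z_i/s_i)-\bar d_i)$ for $s>0$. Let $\Psi_2$ equal $\sum_i\bar\lambda_is_i\beta_i(z_i/s_i)$ for $s>0$, and $+\infty$ otherwise. Then $\Psi=\Psi_1+\Psi_2$. By [14, Corollary 6.8.1],
$$(s'\circ x',s')\in L\cap\operatorname{dom}\Psi_1\cap\operatorname{ri}(\operatorname{dom}\Psi_2).$$
Theorem 1 and (2) yield $\xi_1,\xi_2$ with $\xi_1+\xi_2\in L^\perp=S^\perp\times\{0\}$ and
$$0=\Psi_1^*(\xi_1)+\Psi_2^*(\xi_2)\ge\Psi^*(\xi_1+\xi_2).$$
Write $\xi_1+\xi_2=(\bar\lambda\circ\bar y,0)$. Then
$$0\ge\Psi^*(\bar\lambda\circ\bar y,0)=\sum_i\bar\lambda_i\sup_{s_i>0}s_i\big(\varphi_i^*(\bar y_i)+\bar d_i\big).$$
Each supremum is $0$ or $+\infty$, so $-\varphi_i^*(\bar y_i)\ge\bar d_i$ for every $i$. Thus $(\bar y,\bar\lambda)$ is feasible to $(D)$. By Theorem 3 its value equals $\bar d$ and is maximal. ■

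Applying Theorem 4 to $(\varphi^*,S^\perp)$ gives the converse.

**Theorem 5** *(converse duality) If $(CQ^*)$ holds, every properly maximal value of $(D)$ is a minimal value of $(P)$.*

## 4 The dual of the dual and the variable $t$

Let all $f_i,g_i$ be proper, convex and lower semicontinuous. The condition $(CQ^A)$ of [3] asks for an $x'$ with $x'\in\operatorname{ri}(\operatorname{dom}f_i)$ and $Ax'\in\operatorname{ri}(\operatorname{dom}g_i)$ for all $i$, where "ri" is omitted for polyhedral functions.

Denote by $(D_0^A)$ the problem $(D^A)$ with $t=0$, and consider
$$(P_0^A)\qquad v\text{-}\min_{x\in\mathbb R^n,\ s>0}\ \big(f_i(x/s_i)+g_i(Ax/s_i)\big)_{i=1}^m .$$
Here the objectives share a direction, but each chooses its own step length.

**Theorem 6** *Both $(P^A),(D^A)$ and $(P_0^A),(D_0^A)$ are pairs of the form $(P),(D)$, and in both cases $(CQ^A)$ implies $(CQ)$. In particular, the dual of $(D^A)$ is $(P^A)$, and the dual of $(D_0^A)$ is $(P_0^A)$.*

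**Proof.** On $\mathbb R^n\times\mathbb R^k\times\mathbb R$ let
$$\varphi_i(a,b,r)=f_i(a)+g_i(b)+\delta_{\{-1\}}(r),\qquad\text{so that}\qquad \varphi_i^*(p,q,t)=f_i^*(p)+g_i^*(q)-t .$$
Let $S$ consist of the vectors whose $m$ blocks all equal one triple $(x,Ax,r)$. For $y_i=(p_i,q_i,t_i)$, the condition $\lambda\circ y\in S^\perp$ says that $\sum_i\lambda_i(p_i+A^*q_i)=0$ and $\sum_i\lambda_it_i=0$. Hence $(D)$ is $(D^A)$.

In $(P)$ the triples $s_i(a_i,b_i,-1)$ must coincide. This forces $s_1=\dots=s_m$, and then $(a_i,b_i)=(x,Ax)$ for one $x$. The common value of the $s_i$ is irrelevant, so $(P)$ is $(P^A)$.

If the third coordinate is omitted everywhere, $(D)$ becomes $(D_0^A)$. The primal constraint becomes $(a_i,b_i)=(x,Ax)/s_i$, which gives $(P_0^A)$.

In both cases let $\alpha_i$ be the sum of the polyhedral summands of $\varphi_i$, and $\beta_i$ the sum of the others. Their domains are Cartesian products, so the point $x'$ from $(CQ^A)$, with all $s_i'=1$, verifies $(CQ)$. ■

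**Remark 1.** For the first pair, Theorem 4 recovers the strong duality theorem of [3]. The second pair shows when $t$ can be dispensed with. Under $(CQ^A)$, a value of $(P^A)$ is attained in $(D^A)$ with $t=0$ if it is properly minimal for $(P_0^A)$, and only if it is minimal for $(P_0^A)$.

## 5 The sets of common values

The common values of $(P^A)$ and $(D^A)$ lie on the boundary of a convex set. We now examine what happens without $t$. From here on $m\ge2$ and $N=m-1$.

**Definition 2** *A set $\Gamma\subseteq\mathbb R^m$ is a Fenchel front if, for some data $(\varphi,S)$, each of its points is a value of both $(P)$ and $(D)$.*

**Theorem 7** *For a nonempty set $\Gamma\subseteq\mathbb R^m$ the following are equivalent.*

*(i) $\Gamma$ is a Fenchel front.*

*(ii) There are maps $s,\lambda:\Gamma\to\operatorname{int}(\mathbb R^m_+)$ with*
$$\sum_{i=1}^m s_i(d)\lambda_i(e)(d_i-e_i)\ge0\qquad\forall d,e\in\Gamma. \tag{3}$$

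*(iii) $\Gamma$ consists of common values of a pair $(P_0^A),(D_0^A)$ satisfying $(CQ)$ and $(CQ^*)$, in which $A$ is the identity of $\mathbb R^{2m}$, the $f_i$ are polyhedral, and all $g_i$ equal the indicator function of one closed convex cone.*

**Proof.** Theorem 6 gives (iii)⇒(i), and (1) gives (i)⇒(ii).

Assume (ii). Let $K\subseteq\mathbb R^m\times\mathbb R^m$ be the closed convex cone generated by the points $(s(d)\circ d,s(d))$, $d\in\Gamma$. Put
$$f_i(a,b)=a_i+\delta_{\{1\}}(b_i),\qquad g_i=\delta_K .$$
Every $x=(a,b)\in K$ with $b>0$, together with $s=b$, is feasible to $(P_0^A)$ and has value $(a_i/b_i)_i$. So each $d\in\Gamma$ is a primal value.

Let $v^i$ be the unit vectors of $\mathbb R^m$ and $K^\circ$ the polar cone of $K$. A point $q\in K^\circ$ with negative first block can be written as $(-\lambda,\lambda\circ e)$ with $\lambda>0$. Put $p_i=(v^i,-e_iv^i)$ and $q_i=q/\sum_j\lambda_j$. Then
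$$f_i^*(p_i)=-e_i,\qquad g_i^*(q_i)=0,\qquad \sum_i\lambda_i(p_i+q_i)=0,$$
so $e$ is a value of $(D_0^A)$. By (3), $(-\lambda(e),\lambda(e)\circ e)\in K^\circ$ for each $e\in\Gamma$. Hence each $e\in\Gamma$ is a dual value.

By density, $x$ can also be chosen in $\operatorname{ri}K$ with $b>0$, and $q$ in $\operatorname{ri}K^\circ$ with negative first block. Since $f_i$ and $f_i^*$ are polyhedral, this gives $(CQ)$ and $(CQ^*)$. ■

**Remark 2.** Relation (2) was proved without $(CQ)$, and it yields (3) on the set of properly minimal values. This set is therefore a Fenchel front for every problem $(P)$.

For a real function $u$ write $\Gamma_u=\{(x,-u(x))\}$, with $x$ running through the domain of $u$.

**Definition 3** *A Zygmund surface is a set $\Gamma_u$, where $u\in C^1(\mathbb R^N)$ has all partial derivatives between two positive constants and*
$$\|\nabla u(x+h)+\nabla u(x-h)-2\nabla u(x)\|\le C\|h\|\qquad\forall x,h\in\mathbb R^N. \tag{4}$$

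The next two results were suggested by the link between Zygmund smoothness and cross-ratio distortion in one-dimensional dynamics [11].

**Lemma 8** *Let $\Gamma\subseteq\mathbb R^m$ and $\sigma:\Gamma\to[c,\infty)^m$. Suppose that for all $d,e\in\Gamma$*
$$\max_i(d_i-e_i)\ge c\|d-e\|,\qquad \Big|\sum_i\sigma_i(d)\sigma_i(e)(d_i-e_i)\Big|\le C\|d-e\|^2. \tag{5}$$
*Then $\Gamma$ is a Fenchel front.*

**Proof.** Let $M=C/c^4$, $s_i(d)=\sigma_i(d)\exp(Md_i)$ and $\lambda_i(d)=\sigma_i(d)\exp(-Md_i)$. For real $r$ we have $r\exp(Mr)\ge r+M\max(r,0)^2$. Hence the sum in (3) is at least $(-C+Mc^4)\|d-e\|^2=0$. ■

**Theorem 9** *Every Zygmund surface $\Gamma_u$ is a Fenchel front. Moreover, for the pair in Theorem 7(iii), the set of minimal values of $(P_0^A)$ and the set of maximal values of $(D_0^A)$ both equal $\Gamma_u$.*

**Proof.** Let $G=\nabla u$, $d=(x,-u(x))$, $e=(y,-u(y))$ and $h=x-y$. By the mean value theorem, $d-e$ is orthogonal to some vector $(G(\xi),1)$. This gives the first inequality in (5).

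The function $R(\tau)=G(y+\tau h)-(1-\tau)G(y)-\tau G(x)$ vanishes at $0$ and $1$. Let its norm on $[0,1]$ be largest at $\tau_0$; by symmetry assume $\tau_0\le\frac12$. From (4), $2\|R(\tau_0)\|\le\|R(2\tau_0)\|+C\|h\|$, so $\|R\|\le C\|h\|$ on $[0,1]$. Integration gives
$$\big|u(x)-u(y)-\tfrac12(G(x)+G(y))^Th\big|\le C\|h\|^2 .$$

The modulus of continuity $\omega$ of $G$ is bounded, and (4) implies $\omega(r)\le\frac12\omega(2r)+Cr$. By iteration, $\omega(r)\le C\sqrt r$. Consequently
$$0\le\tfrac12\big(G_i(x)+G_i(y)\big)-\sqrt{G_i(x)G_i(y)}\le C|G_i(x)-G_i(y)|^2\le C\|h\| .$$
So (5) holds with $\sigma=(\sqrt{G_1},\dots,\sqrt{G_N},1)$, and Lemma 8 applies.

The points of $\Gamma_u$ are common values, hence minimal for the primal and maximal for the dual. Any primal value $d$ is comparable with the point $e\in\Gamma_u$ having the same first $N$ coordinates, and Theorem 3 forces $d\geqq e$. If $d$ is minimal, then $d=e$. The dual values are treated in the same way. ■

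We turn to the converse, where no regularity of the maps in (3) is given. The first step adapts Minty's parametrization of monotone operators [13] (see also [1]). The last step is a Whitney-type extension of the kind studied in [12].

**Theorem 10** *Every Fenchel front $\Gamma\subseteq\mathbb R^m$ is contained in the union of countably many Zygmund surfaces and an $\mathcal H^{m-1}$-null set.*

**Proof.** *Step 1: a trapezoid inequality.* In (3) normalize $s_m=\lambda_m=1$. Distinct points of $\Gamma$ are not comparable, so $\Gamma=\Gamma_u$ for a function $u$ on a set $X\subseteq\mathbb R^N$. For $x,y\in X$ and $h=x-y$, condition (3) gives
$$\sum_{i=1}^Ns_i(y)\lambda_i(x)h_i\ \le\ u(x)-u(y)\ \le\ \sum_{i=1}^Ns_i(x)\lambda_i(y)h_i. \tag{6}$$
We write $\Delta v=v(x)-v(y)$ for any map $v$.

We may split $X$ into countably many parts and treat each separately. So assume that $X$ is bounded, that the $s_i$ lie between two positive constants, and that $l_i\le\lambda_i\le\frac65l_i$ for constants $l_i>0$. By (6), $u$ is Lipschitz. Lebesgue null subsets of $X$ may therefore be discarded.

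Put $w_i=l_i^2s_i/\lambda_i$ for $i\le N$. The right side of (6) minus the left side equals
$$\sum_i\theta_i\,\Delta w_i\,h_i,\qquad\text{where }\ \theta_i=\lambda_i(x)\lambda_i(y)/l_i^2\in[1,\tfrac32].$$
This is nonnegative, so $\Delta w^Th\ge-\frac12\|\Delta w\|\|h\|$, and hence $\|h+\Delta w\|^2\ge\frac34\|h\|^2$. Thus $x+w(x)\mapsto x$ is a well-defined Lipschitz map. Extend it to $\mathbb R^N$ and apply Theorem 2. After discarding a null set and splitting $X$ again, we may assume that $x\mapsto x+w(x)$, and therefore $w$, is Lipschitz.

Let $G_i=s_i\lambda_i$ for $i\le N$. The two outer terms of (6) now differ by at most $C\|h\|^2$, and their mean is
$$\tfrac12(G(x)+G(y))^Th-\tfrac12\sum_i\Delta s_i\,\Delta\lambda_i\,h_i .$$
Since $s_i$ and $\lambda_i$ are smooth functions of $(G_i,w_i)$, which ranges in a compact subset of the open quadrant, $|\Delta s_i|+|\Delta\lambda_i|\le C(\|\Delta G\|+\|h\|)$. It follows that
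$$\big|u(x)-u(y)-\tfrac12(G(x)+G(y))^Th\big|\le C\|h\|\big(\|h\|+\|\Delta G\|^2\big). \tag{7}$$

Now replace $X$ by its closure and extend $u$ continuously. Redefine $G(x)$ as the lexicographically smallest $v$ such that $(x,v)$ lies in the closure of the graph of $G$. The new $G$ is Borel, its components lie between two positive constants, and (7) persists by passing to limits. By Lusin's theorem it suffices to treat the case where $X$ is compact and $G$ is continuous.

Fix $r_0>0$. Let $F$ be the set of $z\in X$ such that $X$ fills at least half of the measure of $B(z,r)$ for all $r\le r_0$. As $r_0$ runs through $1,\frac12,\frac13,\dots$, these sets cover almost all of $X$. It remains to cover the graph over one such $F$.

*Step 2: approximation by quadratic polynomials.* Let $z\in F$ and $r\le r_0$. All constants below are independent of $z$ and $r$. Put
$$\omega(r)=\sup\{\|G(x)-G(z)\|:x\in X\cap B(z,r)\}.$$
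A sufficiently thin slab fills less than half of a ball. We can therefore choose $y_1,\dots,y_N\in X\cap B(z,r)$, each at distance at least $cr$ from the affine hull of $z$ and its predecessors. The matrix with columns $(y_j-z)/r$ then has an inverse of norm at most $C$. Define the matrix $H$ by $H(y_j-z)=G(y_j)-G(z)$, so that $\|H\|\le C\omega(r)/r$.

For $x,y\in X\cap B(z,r)$, apply (7) to the pairs $(x,y)$, $(y,z)$, $(z,x)$ and add. The values of $u$ cancel, leaving
$$\big|(G(x)-G(z))^T(y-z)-(G(y)-G(z))^T(x-z)\big|\le Cr\big(r+\omega(r)^2\big).$$
Taking $y=y_1,\dots,y_N$, we obtain
$$\|G(x)-G(z)-H^T(x-z)\|\le C\big(r+\omega(r)^2\big)\qquad\forall x\in X\cap B(z,r). \tag{8}$$
Hence, with $C_1$ independent of $\vartheta\in(0,1)$,
$$\omega(\vartheta r)\le C_1\big(\vartheta\omega(r)+\omega(r)^2+r\big).$$

Fix $\vartheta$ with $C_1\sqrt\vartheta\le\frac14$. By uniform continuity of $G$ there is $r_1\le\min(1,r_0)$ such that $C_1\omega(r_1)\le\frac14\sqrt\vartheta$ for all $z$. Then $\Omega(r)=\omega(r)/\sqrt r$ satisfies
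$$\Omega(\vartheta r)\le\tfrac12\Omega(r)+C_1/\sqrt\vartheta\qquad\text{for }r\le r_1 .$$
As $\Omega\le C$ on $[\vartheta r_1,r_0]$, iteration gives $\omega(r)^2\le Cr$ for all $r\le r_0$. Now (7) and (8) show that the polynomial
$$Q_{z,r}(x)=u(z)+G(z)^T(x-z)+\tfrac12(x-z)^TH(x-z)$$
satisfies
$$|u-Q_{z,r}|\le Cr^2\quad\text{on }X\cap B(z,r). \tag{9}$$

*Step 3: extension.* We use the following fact. If a polynomial of degree at most two is bounded by $Cr^2$ on a subset of $B(z,r)$ of at least half its measure, then its derivatives of order $l$ are $O(r^{2-l})$ on $B(z,3r)$. This follows by scaling and compactness, since a nonzero polynomial vanishes only on a null set.

For $j\ge0$ let $\rho_j=2^{-j}r_0/9$, let $V_j$ be the open $3\rho_j$-neighbourhood of $F$, and let $Y_j$ be a maximal $\rho_j$-separated subset of $F$. Choose smooth functions $\chi_{j,y}$, $y\in Y_j$, supported in $B(y,5\rho_j)$, with sum $1$ on $V_j$ and with derivatives of order $l\le3$ bounded by $C\rho_j^{-l}$. Their supports have bounded overlap. Put
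$$u_j=\sum_{y\in Y_j}\chi_{j,y}\,Q_{y,9\rho_j}.$$

If $z\in F$ and $\|y-z\|\le8\rho_j$, then (9) bounds $Q_{y,9\rho_j}-Q_{z,\rho_j}$ by $C\rho_j^2$ on $X\cap B(z,\rho_j)$. The fact above and the Leibniz rule give
$$\|D^l(u_j-Q_{z,\rho_j})\|\le C\rho_j^{2-l}\quad\text{on }B(z,3\rho_j),\qquad 0\le l\le3. \tag{10}$$
The same bounds hold for $Q_{z,\rho_j}-Q_{z,\rho_{j-1}}$, and hence for $u_j-u_{j-1}$ on $V_j$.

Choose smooth functions $\zeta_j$ with compact support in $V_j$, equal to $1$ near $F$, and with $\|D^l\zeta_j\|\le C\rho_j^{-l}$ for $l\le3$. Then $v_j=\zeta_j(u_j-u_{j-1})$ satisfies $\|D^lv_j\|\le C\rho_j^{2-l}$ on $\mathbb R^N$. So
$$U=u_0+\sum_{j\ge1}v_j$$
is of class $C^1$. By (10), $U=u$ and $\nabla U=G$ on $F$. The second difference of $\nabla v_j$ with step $h$ is at most $C\min(\rho_j,\|h\|^2/\rho_j)$. Summing over $j$ shows that $U$ satisfies (4).

It remains to make the partial derivatives positive everywhere. Let $z\in F$, let $\ell$ be the affine function tangent to $U$ at $z$, and let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. The function
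$$\ell+\chi\big((\cdot-z)/\rho\big)(U-\ell)$$
equals $U$ near $z$ and satisfies (4). Its gradient tends uniformly to $G(z)>0$ as $\rho\to0$. For small $\rho$ it therefore defines a Zygmund surface containing the graph of $-u$ over a neighbourhood of $z$ in $F$. Countably many such neighbourhoods cover $F$. ■

The two directions combine into a characterization.

**Corollary 11** *Let $\Gamma\subseteq\mathbb R^m$ be compact, with no two distinct points comparable. The following are equivalent.*

*(i) For every $\varepsilon>0$ there is a Fenchel front $\Gamma'\subseteq\Gamma$ with $\mathcal H^{m-1}(\Gamma\setminus\Gamma')<\varepsilon$.*

*(ii) Countably many Zygmund surfaces cover $\mathcal H^{m-1}$-almost all of $\Gamma$.*

**Proof.** Theorem 10, applied with $\varepsilon=1,\frac12,\frac13,\dots$, gives (i)⇒(ii).

Assume (ii). The orthogonal projection along $(1,\dots,1)$ is bi-Lipschitz on $\Gamma$, so $\mathcal H^{m-1}(\Gamma)<\infty$. By inner regularity there are finitely many disjoint compact subsets of $\Gamma$, each lying in a Zygmund surface, whose union $\Gamma'$ misses less than $\varepsilon$ of the measure. On each of them take the map $\sigma$ from the proof of Theorem 9. Then (5) holds for two points of the same subset. For points of different subsets it holds by compactness, since $\max_i(d_i-e_i)>0$. Lemma 8 completes the proof. ■

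## 6 A comparison with other classes of surfaces

In the first two examples, $u(x)=\gamma(x_1)+x_2+\dots+x_N$. They show that the Zygmund condition can neither be strengthened to $C^2$ smoothness in Theorem 10 nor be weakened to Hölder continuity of the gradient in Theorem 9.

**Example 12** Let $\gamma'(\xi)=2+\sum_{j\ge1}2^{-j}\cos(2^j\xi)$, a Weierstrass function. Its second differences are at most $\sum_j\min(2^{2-j},2^jh^2)\le C|h|$, so Theorem 9 applies to $\Gamma_u$. We show that *$u$ agrees with a convex, concave or $C^2$ function only on a null set.*

Otherwise, by Fubini's theorem and differentiation, $\gamma'$ agrees on a set $Y$ of positive measure with a function that is differentiable almost everywhere. For almost every $\xi\in Y$ and all large $n$ we can then choose $h_n\in[2^{-n},2^{1-n}]$ with $\xi+h_n\in Y$, and the quotients
$$\frac{\gamma'(\xi+h_n)-\gamma'(\xi)}{h_n}=-\sum_{j\le n}\sin(2^j\xi)+O(1)$$
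are bounded. But for almost every $\xi$ the sequence $2^j\xi$ is dense modulo $2\pi$. It then follows the cycle $2\pi/7,4\pi/7,8\pi/7$ arbitrarily closely for arbitrarily long. The three sines have positive sum, so the partial sums are unbounded, a contradiction. □

**Example 13** Let $\gamma'(\xi)=1+\sum_{j\ge1}j8^{-j}\cos(8^j\xi)$. This function lies between two positive constants and is Hölder continuous of every order less than one. We show that *every Fenchel front meets $\Gamma_u$ in an $\mathcal H^{m-1}$-null set.*

Otherwise, by Theorem 10, Fubini's theorem and differentiation, $\gamma'$ agrees on a set $Y$ of positive measure with a function whose second differences are $O(|h|)$. Let $h=\pi8^{-j}$. Near a density point of $Y$, for all large $j$, there is $\xi$ with $\xi,\xi\pm h\in Y$ and $|\cos(8^j\xi)|\ge\frac12$.

In the second difference of $\gamma'$ at $\xi$, the terms after the $j$-th vanish by periodicity. The $j$-th has modulus at least $2j8^{-j}$, and the earlier ones contribute at most $\frac{\pi^2}{7}j8^{-j}$. The total has modulus at least $\frac12j8^{-j}$, which is not $O(h)$. □

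The last example shows that $\varepsilon$ cannot be removed from Corollary 11 by taking $\Gamma'=\Gamma$, even when finitely many hyperplanes cover $\Gamma$.

**Example 14** Let $m\ge3$ and $0<\varepsilon\le\frac18$. We construct *a continuous piecewise linear $u$, with finitely many pieces and all partial derivatives within $2\varepsilon$ of $1$, such that no neighbourhood of $0$ in $\Gamma_u$ is a Fenchel front.* It suffices to treat $m=3$. For larger $m$, add $x_3+\dots+x_N$ to $u$ and use only points where these coordinates vanish.

Choose an even integer $L$ with $(1+\varepsilon)^{L-1}>225$. Let $\tau(\xi)=\varepsilon\operatorname{dist}(\xi,\frac1L\mathbb Z)$ for $|\xi|\le\frac12$, and $\tau(\xi)=0$ otherwise. For $x_1+x_2>0$ put
$$u(x)=(x_1+x_2)\big(1+\tau(\xi)\big),\qquad \xi=\frac{x_1-x_2}{x_1+x_2},$$
and put $u(x)=x_1+x_2$ elsewhere. The partial derivatives $1+\tau+(1-\xi)\tau'$ and $1+\tau-(1+\xi)\tau'$ are within $2\varepsilon$ of $1$ and differ by $2\tau'$.

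Let $x^j$, $0\le j\le2L$, be the point of $\{u=1\}$ with $\xi=-\frac12+\frac j{2L}$. Its coordinates lie in $[\frac15,1]$. The vector $x^j-x^{j-1}$ is a positive multiple of $(1,-k_j)$, where $k_j\in[\frac12,2]$ is the ratio of the two partial derivatives on the corresponding sector. We have $k_j\ge1+\varepsilon$ for odd $j$ and $k_j\le1$ for even $j$.

Suppose that (6) holds near $0$. Fixing a small $y>0$ in its right inequality shows that $s$ is bounded near $0$, and fixing a small $x<0$ does the same for $\lambda$. Choose $r_n\downarrow0$ such that $s(r_nx^j)\to s^j$ and $\lambda(r_nx^j)\to\lambda^j$ for every $j$. Put $P_i^{j,l}=s_i^j\lambda_i^l\ge0$ for $i=1,2$.

Apply the right inequality of (6) to $x=r_nx^j$ and $y=r_{n'}x^l$. Let one of $n,n'$ tend to infinity, divide by the remaining radius, and then let the other index tend to infinity. The two orders give
$$(P^{j,l})^Tx^l\le1\le(P^{j,l})^Tx^j .$$
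Hence $P_i^{j,l}\le5$ and $P_1^{j,l}+P_2^{j,l}\ge1$. Moreover $(P^{j,l})^T(x^j-x^l)\ge0$, so
$$P_1^{j,j-1}\ge k_jP_2^{j,j-1},\qquad P_1^{j-1,j}\le k_jP_2^{j-1,j}. \tag{11}$$
It follows that $P_1^{j,j-1}\ge\frac13$ and $P_2^{j-1,j}\ge\frac13$. For $0<j,l<2L$ the vectors $s^j,\lambda^j$ are therefore positive, and
$$\frac{s_1^l}{s_1^j}=\frac{P_1^{l,j-1}}{P_1^{j,j-1}}\le15,\qquad \frac{s_2^l}{s_2^j}=\frac{P_2^{l,j+1}}{P_2^{j,j+1}}\le15 .$$
Thus the ratios $\eta_j=s_1^j/s_2^j$ satisfy $\eta_{2L-1}/\eta_1\le225$.

On the other hand, for $j=2,4,\dots,2L-2$, the inequalities (11) give
$$\eta_{j-1}\frac{\lambda_1^j}{\lambda_2^j}\le k_j\le1,\qquad \eta_{j+1}\frac{\lambda_1^j}{\lambda_2^j}\ge k_{j+1}\ge1+\varepsilon .$$
Hence $\eta_{2L-1}/\eta_1\ge(1+\varepsilon)^{L-1}>225$, a contradiction. □
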